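# ON THE SHARP COMPLEXITY THRESHOLD FOR UNIFORM LAWS AND ROBUST CENSORED FUNCTIONAL REGRESSION UNDER SLOW STRONG MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many means of uniformly bounded functions can be estimated simultaneously from $n$ terms of a stationary strongly mixing sequence. If $\alpha(q)=O(q^{-\nu})$ with $\nu>0$, the critical number $N$ of functions is given by $\log N=\nu\log^2 n/(2\log 2)$. When $\log N$ is below this value by a fixed factor, the empirical means converge uniformly. When it is above by a fixed factor, no estimator is consistent in the worst case. We also obtain the threshold for slower rates that satisfy a concavity condition. For $\nu>1$, the rate $\sqrt{\log n/n}$ holds for every polynomial $N$, whatever its degree. The same threshold governs robust regression over finite families of operators, with an independently right censored response and a functional regressor.

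2020 Mathematics Subject Classification: 62G08, 62G20, 62N01, 60E15.

Keywords and phrases: alpha-mixing, maximal inequality, uniform law of large numbers, minimax lower bound, censored data, robust regression, functional data.

## 1. Introduction

Estimating how a response depends on a regressor usually requires control of many empirical means at once. Robust regression is a typical case. For vector regressors it was studied under dependence by Collomb and Härdle [7] and Boente and Fraiman [4], and under censoring by Lemdani and Ould Saïd [14]. For functional regressors (see Ferraty and Vieu [11]), Azzedine et al. [3] treated independent data and Attouch et al. [2] treated α-mixing data.

Chaib and Sellami [6] combined censoring, functional regressors and α-mixing. They assume $\alpha(q)=O(q^{-\nu})$ with $\nu>4$, and a lower bound on the bandwidth that depends on $\nu$. These restrictions come from a standard step: the parameter set is covered by $N$ points, and $N$ copies of the Fuk-Nagaev inequality of Rio [18] are added. For bounded functions, this step gives consistency for $N$ up to about $n^{\nu}$, and the rate $\sqrt{\log n/n}$ for $N$ up to about $n^{(\nu-1)/2}$. The polynomial tail for a single function cannot be improved (Dedecker et al. [8]). Related trade-offs between complexity and mixing rate appear in Andrews and Pollard [1] and Steinwart et al. [20]. See Lovas and Tukora [15] for recent median-of-means methods.

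Stronger hypotheses allow much larger families. If $\alpha(q)\le \exp(-cq^\gamma)$, then $\log N$ may be a power of $n$ (Merlevède et al. [16]). Under β-mixing at any rate, Berbee's coupling (see [18]) allows $\log N=o(n)$. However, α-mixing provides no such coupling in infinite dimension (Dehling [9]), which is the setting of functional data. We know of no earlier result that locates the true limit between $n^\nu$ and $e^{o(n)}$.

We show that, for every $\nu>0$, the limit for $\log N$ is
$$\Lambda(n)=\frac{\nu\log^2n}{2\log 2}.$$
For $\nu>1$ and $N\ge n$, the worst-case uniform error behaves as follows, both for the empirical means and for the best estimator.

| Size of the family | Worst-case error |
|---|---|
| $\log N=O(\log n)$ | of order $\sqrt{\log n/n}$, as for independent data |
| $\log n\ll\log N\ll\log^2n$ | $n^{-1/2+o(1)}$, but of larger order than $\sqrt{\log N/n}$ |
| $\log N\sim\lambda\Lambda(n)$, $0<\lambda<1$ | between $n^{-1/2+c}$ and $n^{-c}$ for some $c>0$ |
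| $\log N\ge\lambda\Lambda(n)$, $\lambda>1$ | bounded away from zero |

Our upper bounds double the block length repeatedly, as in the moment inequalities for ρ-mixing sequences (see Shao [19]). Those inequalities fail for single coordinates under α-mixing. We instead map the whole vector into a Hilbert space by the Mazur map, and use the covariance inequality of Dehling and Philipp [10] to show that separated blocks are large on nearly disjoint sets of coordinates. Our lower bounds use Poisson processes of intervals, the covariance formula of Last and Penrose [13], and products of independent ρ-mixing sequences, a device familiar from Bradley [5].

Section 2 defines the estimators. Section 3 states the assumptions and results, and Section 4 contains the proofs.

## 2. The Proposed Estimator

Let $(T_i,C_i,X_i)_{i\in\mathbb Z}$ be strictly stationary. The lifetime $T_i\ge0$ and the censoring time $C_i\geq 0$ have distribution functions $F$ and $G$, with right endpoints $\tau_F$ and $\tau_G$. The regressor $X_i$ lies in a semi-metric space $\mathcal E$. For $1\le i\le n$, we observe $X_i$, $Y_i=\min(T_i,C_i)$ and $\delta_i=I(T_i\le C_i)$.

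Let $D$ be a compact interval and $\mathcal L$ a robust loss. The risk of a measurable operator $\theta:\mathcal E\to D$ is
$$R(\theta)=E[\mathcal L(T_1-\theta(X_1))-\mathcal L(T_1)].$$
Let $\Theta_n$ be a finite deterministic family of such operators, for instance a discretized sieve. Let $\overline G_n$ be the Kaplan-Meier estimator of $\overline G=1-G$, with uncensored observations placed first in ties. Using Kaplan-Meier weights as in Stute [21] and [6], we define $\hat\theta_n$ as a minimizer over $\Theta_n$ of
$$\hat R_n(\theta)=\frac1n\sum_{i=1}^n\frac{\delta_i}{\overline G_n(Y_i-)}\,[\mathcal L(Y_i-\theta(X_i))-\mathcal L(Y_i)].$$

The study of $\hat\theta_n$ leads to a general problem. Applying $N$ functions with values in $[0,1]$ to a stationary sequence gives a stationary sequence $Z_i=(Z_i(k))_{k\le N}$ in $[0,1]^N$, whose mixing coefficients are no larger. With $\overline Z_n$ the empirical mean, put
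$$\Delta(n,N)=\sup E\|\overline Z_n-EZ_1\|_\infty,\qquad \Delta^*(n,N)=\inf_{\hat m}\sup E\|\hat m-EZ_1\|_\infty .$$
The suprema run over all stationary sequences in $[0,1]^N$ that satisfy the mixing assumption in force. The infimum runs over all estimators based on $Z_1,\dots,Z_n$.

## 3. Assumptions and Main Results

For a stationary sequence, $\alpha(q)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over events $A$ determined by times $i\le0$ and events $B$ determined by times $i\ge q$. We write $\rho(q)$ for the maximal correlation between these two σ-fields, so that $\alpha(q)\le\rho(q)$. The letters $c,C$ denote positive constants independent of $n$ and $N$, and $K\ge1$ is fixed.

**A1.** $\alpha(q)\le Ka_q$, where $a_q=\exp\{-\omega(\log_2q)\}$ and $\omega:[0,\infty)\to[0,\infty)$ is continuous, concave and unbounded, with $\omega(0)=0$. We set
$$\Lambda(n)=\int_0^{\log_2n}\omega(u)\,du .$$

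**A2.** $\alpha(q)\le Kq^{-\nu}$ for some $\nu>1$.

**A3.** There is $v>0$ with $\sum_{i\in\mathbb Z}|\operatorname{cov}(Z_0(k),Z_i(k))|\le v$ for every $k$.

For the regression problem we use the following conditions.

**B1.** The sequence $(T_i,C_i,X_i)$ satisfies $\alpha(q)\le Kq^{-\nu}$ for some $\nu>0$.

**B2.** $C_1$ is independent of $(T_1,X_1)$, the functions $F$ and $G$ are continuous, and $\tau_F\le\tau_G$.

**B3.** $\mathcal L$ is even, convex and Lipschitz, and is minimal only at $0$.

**Remark 3.1.** Assumption A1 covers $a_q=q^{-\nu}$ for all $\nu>0$, with $\Lambda(n)=\nu\log^2n/(2\log2)$. It also covers $a_q=(1+\log_2q)^{-\nu}$, with $\Lambda(n)\sim\nu\log_2n\,\log\log n$. In all cases $\Lambda(n)/\log n\to\infty$. Under A2, assumption A3 always holds with some $v$ that depends only on $\nu$ and $K$. Assumption B3 corresponds to a bounded monotone score, and includes Huber's loss and the absolute loss.

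We begin with a maximal inequality in which a polynomial number of functions costs only a constant factor.

**Proposition 3.1.** *Assume* A2 *and* A3*. For each $\eta>0$ there is $C=C(\nu,K,\eta)$ such that, for all $n\ge2$ and $N\ge1$,*
$$E\|\overline Z_n-EZ_1\|_\infty\le CN^{C/\log n}\left\{\sqrt{\frac{v\log n}{n}}+n^{-\frac{\nu}{1+\nu}+\eta}\right\}.$$

**Remark 3.2.** Consider bounded kernel summands with $v=O(\phi)$, where $\phi$ is a small ball probability, as in Lemma 4.4 of [6]. After division by $\phi$, Proposition 3.1 gives the rate $\sqrt{\log n/(n\phi)}$ in mean, over any polynomial number of grid points, provided that $n\phi\ge n^{2/(1+\nu)+2\eta}$. The size of the grid no longer enters the bandwidth condition.

The next theorem is our main result.

**Theorem 3.1.** *Assume* A1*.*

(i) *For each $\lambda<1$ there are $c,C>0$ such that $\Delta(n,N)\le Ca_n^{\,c}$ whenever $\log N\le\lambda\Lambda(n)$.*

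(ii) *If $\lambda>1$ and $\log N_n\ge\lambda\Lambda(n)$, then $\liminf_n\Delta^*(n,N_n)\ge1/4$. Moreover, there is a single stationary sequence in $\{0,1\}^{\mathbb N}$, with independent coordinates and $\rho(q)\le a_q$, such that almost surely, for all large $n$,*
$$\max_{k\le N_n}|\overline Z_n(k)-EZ_1(k)|=\tfrac12 .$$

**Corollary 3.1.** *Let $(N_n)$ be a sequence of positive integers. The weak law of large numbers holds uniformly over $\mathcal F_n$, for every stationary α-mixing sequence and all families $\mathcal F_n$ of at most $N_n$ functions with values in $[0,1]$, if and only if $\log N_n=O(\log n)$.*

The factor $N^{C/\log n}$ in Proposition 3.1 has the correct form.

**Theorem 3.2.** *Under* A2 *there are $c,C>0$ such that, for all $N\ge n\ge2$,*
$$c\min\left\{1,\ N^{c/\log n}\sqrt{\frac{\log n}{n}}\right\}\le\Delta^*(n,N)\le\Delta(n,N)\le CN^{C/\log n}\sqrt{\frac{\log n}{n}} .$$

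Theorems 3.1 and 3.2 give the table in the introduction. We now return to regression.

**Theorem 3.3.** *Assume* B3*, let $\nu>0$, and put $\Lambda(n)=\nu\log^2n/(2\log2)$.*

(i) *Under* B1 *and* B2*, if $\limsup_n\log|\Theta_n|/\Lambda(n)<1$, then*
$$R(\hat\theta_n)-\min_{\theta\in\Theta_n}R(\theta)\to0\quad\text{almost surely.}$$

(ii) *Let $\lambda>1$, $\mathcal E=L^2[0,1]$ and $D=[2,4]$. There are operators $\theta_1,\theta_2,\dots$ and laws $P_1,P_2,\dots$ satisfying* B1 *and* B2*, with the following properties. Under $P_k$, nothing is censored, and $T_i=\theta_k(X_i)+e_i$ with i.i.d. symmetric errors independent of the regressors. If $\log N_n\ge\lambda\Lambda(n)$, then*
$$\liminf_{n}\ \inf_{\tilde\theta}\ \max_{k\le N_n}E_k[R(\tilde\theta)-R(\theta_k)]\ge\mathcal L(1)-\mathcal L(1/2)>0 .$$
*Here $R$ is computed under $P_k$, and $\tilde\theta$ ranges over all estimators with values in $D$.*

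## Conclusion

Under arithmetic strong mixing, the number of bounded means that can be estimated simultaneously is $\exp\{(1+o(1))\nu\log^2n/(2\log2)\}$ in the worst case. This is far more than the Fuk-Nagaev union bound allows, and far less than β-mixing allows. The limit applies to every estimator, and the Kaplan-Meier weighted M-estimator is consistent in risk below it. We have not settled the critical case $\lambda=1$, or the exact exponent of the error for $0<\lambda<1$.

## 4. Auxiliary Results and Proofs

On $\mathbb R^N$ we use the normalized norms and inner product
$$\|z\|_p^p=\frac1N\sum_k|z(k)|^p,\qquad\langle z,z'\rangle=\frac1N\sum_kz(k)z'(k).$$
Thus $\|z\|_p\le\|z\|_\infty\le N^{1/p}\|z\|_p$. Powers, absolute values and inequalities of vectors are taken coordinatewise. Put $S_\ell=\sum_{i=1}^\ell(Z_i-EZ_1)$, so that $\|S_\ell\|_\infty\le\ell$. In the upper bounds we may assume that $n$ is large, since $C$ can be increased.

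The first lemma is due, up to the constant, to Dehling and Philipp [10].

**Lemma 4.1.** *Let $U,U'$ be random vectors determined by the times $i\le\ell$ and $i\ge\ell+q$, respectively, with $\|U\|_2,\|U'\|_2\le M$. Then*
$$E\langle U,U'\rangle\le\langle EU,EU'\rangle+8M^2\alpha(q).$$

**Proof.** By approximation, suppose that $U$ and $U'$ take finitely many values $u_i$ and $u'_j$, on events $A_i$ and $B_j$. Put $c_{ij}=P(A_i\cap B_j)-P(A_i)P(B_j)$. For all signs $s_i,t_j$ we have $|\sum c_{ij}s_it_j|\le4\alpha(q)$. Grothendieck's inequality, whose real constant is less than $2$ (see [17]), gives $\sum c_{ij}\langle u_i,u'_j\rangle\le8M^2\alpha(q)$. □

**Lemma 4.2.** *Let $p\ge1$ and $0<\vartheta\le1$. If $u,u'\ge0$ satisfy $\|u\|_p,\|u'\|_p\le1$ and $\langle u^{p/2},u'^{\,p/2}\rangle\le\vartheta^{p/2}$, then*
$$\|u+u'\|_p\le3^{1/p}(1+\vartheta).$$

**Proof.** Let $a\ge b\ge0$. If $b\le\vartheta a$, then $a+b\le(1+\vartheta)a$. Otherwise $a+b\le(1+\vartheta)\sqrt{ab/\vartheta}$, because $t^{1/2}+t^{-1/2}$ decreases on $(0,1]$. In both cases
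$$(a+b)^p\le(1+\vartheta)^p\{a^p+b^p+(ab/\vartheta)^{p/2}\}.$$
Average this inequality over the coordinates. □

**Proof of Proposition 3.1.** Put $r=1+\nu>2$. We may assume that $\eta<1/2-1/r$. Let $\gamma=1/r+\eta/2$, and fix $\vartheta\in(0,1)$ and an integer $s$ such that
$$2^{1/r}(1+\vartheta)+2^{1-s\gamma}<2^\gamma. \tag{1}$$
Define $p$ by $\vartheta^p=n^{-\eta^2/2}$, so that $p=c\log n$. Put $\sigma(\ell)=(E\|S_\ell\|_p^r)^{1/r}$.

*Step 1: one coordinate.* Let $\ell$ be a power of two with $n^{\eta/2}\le\ell\le n$. The Fuk-Nagaev inequality [18, (6.19b)] states that, for $y>0$ and $b\ge1$,
$$P(|S_\ell(k)|\ge4y)\le4\Big(1+\frac{y^2}{b\ell v}\Big)^{-b/2}+C\frac{\ell}{b}\Big(\frac by\Big)^{1+\nu}.$$
Take $b=\log n$, $y=e\sqrt{\ell v\log n}+\ell^\gamma$ and $x=4y/\vartheta$. Since $r>2$,
$$P(|S_\ell(k)|>\vartheta x)\le\frac4n+C(\log n)^\nu\ell^{-r\eta/2}\le C\vartheta^p. \tag{2}$$

*Step 2: two blocks.* Let $q=2^{-s}\ell$, $S=S_\ell$ and $S'=S_{2\ell+q}-S_{\ell+q}$. Put $A=\|S\|_p$ and $u=|S|/A$, with $0/0=0$. Define $A',u'$ from $S'$ in the same way. Let $\Omega$ be the event
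$$A>x,\qquad A'>x,\qquad\langle u^{p/2},u'^{\,p/2}\rangle>\vartheta^{p/2}.$$
Lemma 4.2 and the triangle inequality give
$$\|S+S'\|_p\le3^{1/p}(1+\vartheta)\max(A,A')+x+\sqrt{AA'}\,I_\Omega. \tag{3}$$

Set $U=I(A>x)A^{r/2}u^{p/2}$, and define $U'$ likewise. Then $\|U\|_2^2\le A^r\le\ell^r$. When $|S(k)|\le\vartheta x$ we have $U(k)\le\vartheta^{p/2}A^{r/2}$. Splitting according to this event, and using (2) and the Cauchy-Schwarz inequality, we get
$$(EU(k))^2\le C\vartheta^pE[U(k)^2]+2\vartheta^pEA^r.$$
Hence $\|EU\|_2^2\le C\vartheta^p\sigma(\ell)^r$. Also $EU'=EU$ and $\vartheta^{-p/2}=n^{\eta^2/4}\le\ell^{\eta/2}$. By Lemma 4.1,
$$E[(AA')^{r/2}I_\Omega]\le\vartheta^{-p/2}E\langle U,U'\rangle\le C\vartheta^{p/2}\sigma(\ell)^r+C\ell^{1+\eta/2}.$$
Note that $1+\eta/2\le\gamma r$ and $E\max(A,A')^r\le2\sigma(\ell)^r$. Moreover, $S_{2\ell}$ differs from $S+S'$ by two blocks of length $q$. Taking $L^r$ norms in (3), we obtain
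$$\sigma(2\ell)\le\{2^{1/r}(1+\vartheta)+o(1)\}\sigma(\ell)+2\sigma(2^{-s}\ell)+C\{\sqrt{\ell v\log n}+\ell^\gamma\}, \tag{4}$$
where $o(1)\to0$ as $n\to\infty$, uniformly in $\ell$, $N$, $v$ and the law of the sequence.

*Step 3: induction.* Put $b_j=B\{\sqrt{2^jv\log n}+n^{\eta/2}2^{\gamma j}\}$ with $B\ge2$. Since $\gamma<1/2$, we have $b_{j+1}\ge2^\gamma b_j$. The bound $\sigma(2^j)\le b_j$ is trivial when $2^j\le2n^{\eta/2}$. If it holds up to $j$, with $n^{\eta/2}\le 2^j\le n$, then (4) gives
$$\sigma(2^{j+1})\le\{2^{1/r}(1+\vartheta)+2^{1-s\gamma}+o(1)+C/B\}\,b_j.$$
By (1), this is at most $b_{j+1}$ when $B$ and $n$ are large. The binary expansion of $n$ now yields
$$\sigma(n)\le\sum_{2^j\le n}b_j\le C\{\sqrt{nv\log n}+n^{1/r+\eta}\}.$$
Finally, $E\|S_n\|_\infty\le N^{1/p}\sigma(n)$. □

To reach the sharp constant, we need a bound for one coordinate that is valid at every mixing rate.

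**Lemma 4.3.** *For positive integers $m,q,s$ and $\ell=mq$,*
$$E(S_\ell(k)/\ell)^{2s}\le s^{2s}m^{-s}+8\alpha(q).$$

**Proof.** By convexity, it suffices to treat an average of $m$ centred terms spaced $q$ apart. Expand its $2s$-th power. At most $m^ss^{2s}$ of the $m^{2s}$ products have every index repeated. In any other product, some index occurs only once. Apply the covariance bound $4\alpha(q)$ on each side of that index. The expectation of the product is then at most $8\alpha(q)$ in absolute value. □

**Proof of Theorem 3.1(i).** By A1, $\omega$ is increasing and subadditive, $\omega(tu)\ge t\omega(u)$ for $0\le t\le1$, and $\omega(u)\le\omega(1)u$ for $u\ge1$.

Fix $\varepsilon\in(0,1/5)$ with $(1-5\varepsilon)^2>\lambda$, and an integer $s$ with $s\varepsilon\log2\ge\omega(1)$. Put
$$u=\log_2n,\quad\omega_n=\omega(u),\quad p=\frac{\omega(1)u}{\varepsilon},\quad j_0=\lceil\varepsilon u\rceil,\quad J=\lfloor(1-\varepsilon)u\rfloor,\quad y_0=e^{-\varepsilon^2\omega_n/(2s)}.$$
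Then $a_n=e^{-\omega_n}$ and $\Lambda(n)\ge u\omega_n/2$. For $j_0\le j<J$ we have $\varepsilon\omega_n\le\omega(j)\le\varepsilon p$, and we set
$$q_j=2^{\lceil(1-\varepsilon)j\rceil},\qquad t_j=(1-3\varepsilon)\omega(j),\qquad\gamma_j=e^{-(1-5\varepsilon)\omega(j)/p}.$$
Since $(1+e^{-2z})/2\le e^{-z+z^2/2}$, for large $n$ we have
$$3^{1/p}\,\frac{1+e^{-2t_j/p}}2\le\gamma_j. \tag{5}$$

Write $M_j=2^{-j}S_{2^j}$. We have $\alpha(q_j)\le Ke^{-(1-\varepsilon)\omega(j)}$ and $(2^j/q_j)^{-s}\le2^se^{-\omega(j)}$. Lemma 4.3 and Markov's inequality therefore give
$$P(|M_j(k)|>y_0)\le Ce^{-(1-2\varepsilon)\omega(j)}. \tag{6}$$

*Step 1: a shrinking ball.* Let $\beta_{j_0}=1$ and $\beta_{j+1}=\gamma_j\beta_j$. Define
$$\Psi_j(z)=\min\{y\ge y_0:\ \|(|z|-y)_+\|_p\le\beta_j\}.$$
This is the larger of $y_0$ and the sup-norm distance from $z$ to the $\|\cdot\|_p$-ball of radius $\beta_j$. It is 1-Lipschitz for $\|\cdot\|_\infty$, and $\Psi_{j_0}(M_{j_0})=y_0$.

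*Step 2: one doubling.* Let $M=M_j$, and let $M'$ be the same average shifted in time by $2^j+q_j$. Put
$$y=\Psi_j(M),\qquad H=(|M|-y)_+,\qquad U=(H/\beta_j)^{p/2},$$
and define $y',H',U'$ from $M'$. Then $\|U\|_2\le1$, and $U(k)=0$ unless $|M(k)|>y_0$. By (6) and the Cauchy-Schwarz inequality, $\|EU\|_2^2\le Ce^{-(1-2\varepsilon)\omega(j)}$. Lemma 4.1 and Markov's inequality yield
$$P(\langle U,U'\rangle>e^{-t_j})\le Ce^{-\varepsilon\omega(j)}\le Ce^{-\varepsilon^2\omega_n}. \tag{7}$$

Let $\overline M,\overline y,\overline H$ denote the averages of the primed and unprimed quantities. Then $|\overline M|\le\overline y+\overline H$, $0\le\overline H\le1$ and $\|\overline H\|_p\le\beta_j$.

If $\langle U,U'\rangle\le e^{-t_j}$, apply Lemma 4.2 with $\vartheta=e^{-2t_j/p}$. By (5), it gives $\|\overline H\|_p\le\beta_{j+1}$, so $\Psi_{j+1}(\overline M)\le\overline y$.

In every case $\overline H\le(1-\gamma_j)+\gamma_j\overline H$, so $\Psi_{j+1}(\overline M)\le\overline y+1-\gamma_j$.

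Since $\|M_{j+1}-\overline M\|_\infty\le q_j2^{-j}$, it follows from (7) that
$$E\Psi_{j+1}(M_{j+1})\le E\Psi_j(M_j)+C(1-\gamma_j)e^{-\varepsilon^2\omega_n}+2^{1-\varepsilon j}.$$

*Step 3: summation.* We have $\sum_j(1-\gamma_j)\le u\omega_n/p=C\omega_n$. Hence
$$E\|M_J\|_\infty\le E\Psi_J(M_J)+N^{1/p}\beta_J\le y_0+C\omega_ne^{-\varepsilon^2\omega_n}+Cn^{-\varepsilon^2}+N^{1/p}\beta_J.$$
For large $n$,
$$\sum_{j_0\le j<J}\omega(j)\ge\Lambda(n)-(2\varepsilon u+2)\omega_n\ge(1-5\varepsilon)\Lambda(n).$$
Therefore
$$N^{1/p}\beta_J\le\exp\{-[(1-5\varepsilon)^2-\lambda]\Lambda(n)/p\}\le e^{-c\omega_n}.$$
Cutting $\{1,\dots,n\}$ into blocks of length $2^J$ gives $E\|S_n/n\|_\infty\le E\|M_J\|_\infty+n^{-\varepsilon}$. As $1/n\le e^{-c\omega_n}$, every term is $O(a_n^c)$ for some $c>0$. □

We now construct the sequences used in the lower bounds. Let $W$ be positive and nonincreasing on $\{1,2,\dots\}$, with $V=\sum_\ell W(\ell)<\infty$. Put $w(\ell)=W(\ell)-W(\ell+1)$.

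Let $\Pi$ be a Poisson process of marked intervals of $\mathbb Z$. Each interval with $\ell$ points has intensity $w(\ell)$, and the marks are independent and uniform on $[-1,1]$. The mean number of intervals containing a given time is $V$. Let $\zeta_i$ be the sign of the mark of largest modulus among the intervals containing $i$, with $\zeta_i=0$ if there is none.

Fix $h\in(0,1]$. Given $\Pi$, let the $\xi_i\in\{-1,1\}$ be independent with means $h\zeta_i$. The sequence $(\xi_i)$ is stationary and centred. Denote by $Q$ the law of $(\xi_1,\dots,\xi_n)$, and by $Q_h$ the law of $n$ independent signs with mean $h$.

**Lemma 4.4.** (a) *We have $Q\ge\varpi_nQ_h$, where $\varpi_n=W(n)/\{2(1+nV)\}$.*

(b) *Let $L\ge1$ be an integer and let $(\eta_m)$ be nonincreasing. Suppose that*
$$w(m)\le\frac{\eta_m}{m}\sqrt{W(i)W(j)}\qquad\text{for all }i,j\ge1,\ m\ge\max(i+j,2L). \tag{8}$$
*Then $(\xi_i)$ satisfies $\rho(q)\le\pi\eta_q$ for $q\ge2L-1$. If $h\le1/2$ and $V\le1/2$, then, for every $q\ge1$,*
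$$\rho(q)\le\pi\eta_q+3\sqrt V\,e^{6h^2L}.$$

**Proof.** (a) The intervals that meet $\{1,\dots,n\}$ have total intensity $\mu\le nV$. Those that contain this set have intensity at least $W(n)$. Among the intervals that meet it, consider the one whose mark has the largest modulus. It exists, contains the whole set and has a positive mark with probability at least $(1-e^{-\mu})W(n)/(2\mu)\ge\varpi_n$. On that event, $\zeta_1=\dots=\zeta_n=1$.

(b) Let $\Phi_-$ and $\Phi_+$ be bounded functions of $(\xi_i)_{i\le0}$ and $(\xi_i)_{i\ge q}$, centred and with variance one. Write $\varphi_\pm(\Pi)=E[\Phi_\pm\mid\Pi]$. By conditional independence,
$$E[\Phi_-\Phi_+]=E[\varphi_-(\Pi)\varphi_+(\Pi)].$$
The function $\varphi_-$ depends only on the nonempty marked traces of the intervals on $(-\infty,0]$. Likewise, $\varphi_+$ depends only on those on $[q,\infty)$.

Call an interval *short* if it contains $0$ and $q$ and has fewer than $2L$ points. Let $\Pi'$ be obtained from $\Pi$ by replacing the short intervals with an independent copy. Regard $\Pi$ together with this copy as one Poisson process. By convention, the original short intervals have empty future trace and the new ones have empty past trace.

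In $L^2$ of the intensity measure, let $\mathcal H_-$ consist of the functions of the marked past trace that vanish when this trace is empty. Define $\mathcal H_+$ from the future trace in the same way. If both traces of an interval are nonempty, they have the form $[1-i,0]$ and $[q,q+j-1]$, and the interval has $m=i+j+q-1\ge2L$ points. These two traces have total intensities $W(i)$ and $W(j)$.

Let $f\in\mathcal H_-$ and $g\in\mathcal H_+$. Denote by $f_i$ and $g_j$ the $L^2$ norms, with respect to the mark, of their values on these traces. By (8) and Hilbert's inequality,
$$|\langle f,g\rangle|\le\eta_q\sum_{i,j\ge1}\frac{\sqrt{W(i)}f_i\,\sqrt{W(j)}g_j}{i+j}\le\pi\eta_q\|f\|\,\|g\|. \tag{9}$$

For square integrable Poisson functionals, Theorem 1.1 of [13] states that
$$\operatorname{cov}(\varphi,\psi)=\sum_{d\ge1}\frac1{d!}\langle\mathsf T_d\varphi,\mathsf T_d\psi\rangle,$$
where $\mathsf T_d\varphi(x_1,\dots,x_d)$ is the expected iterated difference of $\varphi$ under addition of the points $x_1,\dots,x_d$. For $\varphi_-(\Pi)$ and $\varphi_+(\Pi')$, these kernels lie in $\mathcal H_-^{\otimes d}$ and $\mathcal H_+^{\otimes d}$. By (9), the product of the orthogonal projections on $\mathcal H_-$ and $\mathcal H_+$ has norm at most $\min(1,\pi\eta_q)$. The same bound holds for its tensor powers. The Cauchy-Schwarz inequality then gives
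$$|E[\varphi_-(\Pi)\varphi_+(\Pi')]|\le\pi\eta_q.$$
If $q\ge2L-1$, there are no short intervals, and the first claim follows.

For the second claim, let $\Pi_0$ be $\Pi$ without its short intervals. A short interval is present with probability at most $V\le1/2$, independently of $\Pi_0$. Put $\psi(\Pi)=E[\Phi_+^2\mid\Pi]$. Restricting to the event $\Pi=\Pi_0$ shows that $E\psi(\Pi_0)\le2$.

The short intervals change at most $2L$ of the values $\zeta_i$ with $i\ge q$. Each change gives a $\chi^2$ divergence of at most $4h^2/(1-h^2)\le6h^2$ for the conditional law of $\xi_i$. By the Cauchy-Schwarz inequality,
$$|\varphi_+(\Pi)-\varphi_+(\Pi_0)|^2\le e^{12h^2L}\,\psi(\Pi_0)\,I(\Pi\ne\Pi_0).$$
The same bound holds for $\Pi'$. Thus $\varphi_+(\Pi)-\varphi_+(\Pi')$ has $L^2$ norm at most $2\sqrt{2V}e^{6h^2L}$, which proves the claim. □

**Lemma 4.5.** *Let $(\xi_i)$ be any stationary centred sequence of signs with $\rho(q)\le a_q$. Let $Q$ be the law of its first $n$ terms, and suppose that $Q_h\ll Q$. Put $\chi=\int(dQ_h/dQ)^2dQ$. Let $P_0$ be the law of independent copies $\xi(1),\xi(2),\dots$ of the sequence. Let $P_k$ be obtained by replacing $\xi(k)$ with i.i.d. signs of mean $h$. Then all these laws satisfy $\rho(q)\le a_q$, and*
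$$\Delta^*(n,N)\ge\frac h4\Big(1-\frac12\sqrt{\chi/N}\Big).$$

**Proof.** By the Csáki-Fischer theorem [5, Theorem 6.1], the maximal correlation for a countable product of independent pairs of σ-fields is the supremum of the individual maximal correlations. This gives the mixing bound.

Take $Z_i(k)=(1+\xi_i(k))/2$ for $k\le N$. For the first $n$ observations, the likelihood ratios $dP_k/dP_0$ are independent under $P_0$, with mean $1$ and second moment $\chi$. Hence $P_0$ and $\overline P=N^{-1}\sum_{k\le N}P_k$ are at total variation distance at most $\frac12\sqrt{\chi/N}$.

For an estimator $\hat m$, put $\varphi=\min(\|\hat m-\frac12\|_\infty,h/2)$. The loss is at least $\varphi$ under $P_0$, and at least $h/2-\varphi$ under each $P_k$ with $1\le k\le N$. So the risk under $P_0$ and the average of the other $N$ risks add up to at least $\frac h2(1-\frac12\sqrt{\chi/N})$. □

For the sequence of Lemma 4.4, part (a) gives $\chi\le1/\varpi_n$.

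**Proof of Theorem 3.1(ii).** Choose $\varepsilon>0$ with $1+\varepsilon<\lambda$. Take $h=L=1$ and $W=e^{-g}$, where
$$g(\ell)=(1+\varepsilon)\Lambda(\ell)+B\log_2\ell,\qquad B\ge2.$$
Then $V<\infty$. Let $m\ge i+j$, $u=\log_2m$ and $d_i=\log_2(m/i)$. Since $ij\le m^2/4$, we have $d_i+d_j\ge2$. By subadditivity of $\omega$,
$$\Lambda(m)-\Lambda(i)\ge\min(d_i,2)\,(\omega(u)-\omega(2))_+,$$
and the same holds for $j$. Therefore
$$g(m)-\tfrac12\{g(i)+g(j)\}\ge(1+\varepsilon)(\omega(u)-\omega(2))+B.$$
Also $w(m)/W(m)\le g(m+1)-g(m)\le C(\omega(u)+B)/m$, with $C$ independent of $B$. It follows that
$$\frac{m\,w(m)}{\sqrt{W(i)W(j)}}\le C(\omega(u)+B)\,e^{-B-\varepsilon\omega(u)}\,a_m\le\frac{a_m}{\pi}$$
for all such $m,i,j$, once $B$ is large. Lemma 4.4(b) gives $\rho(q)\le a_q$ for every $q\ge1$.

Next, $\varpi_n\ge\exp\{-(1+\varepsilon)\Lambda(n)-C\log n\}$ and $\Lambda(n)/\log n\to\infty$. So $N_n\varpi_n\ge n$ for large $n$, and Lemma 4.5 gives the minimax bound.

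Under $P_0$, the probability that no coordinate $k\le N_n$ equals $1$ at all times $1,\dots,n$ is at most $e^{-N_n\varpi_n}\le e^{-n}$. The Borel-Cantelli lemma gives the last claim. □

**Proof of Corollary 3.1.** Let $0=u_0<u_1<\cdots$ have increasing differences. The piecewise linear function with $\omega(u_j)=j$ has the properties required in A1.

Given an α-mixing sequence, choose the $u_j$ so that $\alpha(q)\le e^{-j-1}$ for $q\ge2^{u_j}$. Then A1 holds. If $\log N_n=O(\log n)$, Theorem 3.1(i) applies, because $\Lambda(n)/\log n\to\infty$.

If $\log N_n/\log n$ is unbounded, choose $u_j=\log_2n_j$ with $\log N_{n_j}\ge2ju_j\ge2\Lambda(n_j)$. The sequence of Theorem 3.1(ii), with $\lambda=2$, violates the uniform law along $(n_j)$. □

**Proof of Theorem 3.2.** The upper bound is Proposition 3.1 with a small $\eta$. For the lower bound, let $1\le L\le n$ and take
$$g(\ell)=B\log^2\ell,\qquad W(\ell)=n^{-B'}e^{g(L)-g(\max(\ell,L))},\qquad h=\min\Big\{\frac12,\sqrt{\frac{\log n}{L}}\Big\}.$$
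Suppose that $m\ge\max(i+j,2L)$. Then $\max(i,L)$ and $\max(j,L)$ are both at most $m$, and one of them is at most $m/2$. Hence
$$\frac{m\,w(m)}{\sqrt{W(i)W(j)}}\le m\{g(m+1)-g(m)\}e^{-\{g(m)-g(m/2)\}/2}\le2B\log(m+1)\,m^{-B(\log2)/2}.$$
For $B=B(\nu)\ge3$ large, (8) therefore holds with $\eta_m=m^{-\nu}/(2\pi)$.

Moreover, $W(\ell)\le n^{-B'}\min(1,L^2/\ell^2)$, so $V\le2n^{1-B'}$. Choose $B'=B'(\nu)$ so that $V\le1/2$ and $3\sqrt V\,n^6\le\frac12(2n)^{-\nu}$ for all $n\ge2$. Apply the first bound of Lemma 4.4(b) for $q\ge2n$, and the second for $q<2n$. This gives $\rho(q)\le q^{-\nu}$ for every $q$.

Put $b=\log N/\log n$. If $b\ge2(B'+3)$, take $L=\lceil ne^{-b/(4B)}\rceil$. Then
$$\varpi_n\ge n^{-B'-3}e^{-2B\log n\,\log(n/L)}\ge n^{-b}=1/N.$$
Lemma 4.5 gives
$$\Delta^*(n,N)\ge\frac h8\ge c\min\Big\{1,\ e^{b/(8B)}\sqrt{\frac{\log n}n}\Big\}.$$
This is the claim, since $e^b=N^{1/\log n}$.

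If $1\le b<2(B'+3)$, the factor $N^{1/\log n}$ is bounded. Apply Lemma 4.5 to i.i.d. fair signs with $h^2=\log n/n$. Then $\chi=(1+h^2)^n\le n\le N$, and again $\Delta^*(n,N)\ge h/8$. □

**Proof of Theorem 3.3.** (i) We first show that, under B1, the uniform law holds almost surely. Let $\mathcal F_n$ be uniformly bounded families with $\log|\mathcal F_n|\le\lambda\Lambda(n)$ for large $n$, where $\lambda<1$. Put
$$\mathcal G_r=\bigcup_{2^r\le n<2^{r+1}}\mathcal F_n,\qquad\ell_r=\lfloor2^r/r\rfloor.$$
For $\lambda'\in(\lambda,1)$ and large $r$, we have $\log|\mathcal G_r|\le\lambda'\Lambda(\ell_r)$.

Cut $\{1,\dots,2^{r+1}\}$ into complete blocks of length $\ell_r$ and a remainder. Let $\Sigma_r$ be the sum, over the complete blocks, of the largest absolute centred block sum over $\mathcal G_r$. By Theorem 3.1(i), $E[2^{-r}\Sigma_r]\le C\ell_r^{-c}$, which is summable. For $2^r\le n<2^{r+1}$, the uniform deviation over $\mathcal F_n$ is at most $2^{-r}\Sigma_r+C/r$. It therefore tends to zero almost surely.

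Now put $w_i=\delta_i/\overline G(Y_i)$ and $w_{ni}=\delta_i/\overline G_n(Y_i-)$. By B2, $E[w_1\mid T_1,X_1]=1$. Fix $y<\tau_F$. By the ergodic theorem, the empirical subdistribution functions of $(Y_i,\delta_i)$ converge uniformly, almost surely. By continuity of the product-limit map [12], $\overline G_n\to\overline G$ uniformly on $[0,y]$. Thus, almost surely,
$$\frac1n\sum_{i\le n}|w_{ni}-w_i|I(Y_i\le y)\to0,\qquad\frac1n\sum_{i\le n}w_iI(Y_i\le y)\to F(y).$$
The numbers $w_{ni}/n$ are the masses of the Kaplan-Meier estimator of $F$, so their sum is at most one. Hence
$$\limsup_n\frac1n\sum_{i\le n}w_{ni}I(Y_i>y)\le1-F(y).$$

By B3, $|\mathcal L(z-t)-\mathcal L(z)|\le M$ for some $M$ and all $z\in\mathbb R$, $t\in D$. Apply the almost sure uniform law to the variables
$$w_iI(Y_i\le y)[\mathcal L(Y_i-\theta(X_i))-\mathcal L(Y_i)],\qquad\theta\in\Theta_n.$$
They are bounded by $M/\overline G(y)$, and their means are within $M(1-F(y))$ of $R(\theta)$. We obtain
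$$\limsup_n\max_{\theta\in\Theta_n}|\hat R_n(\theta)-R(\theta)|\le2M(1-F(y))\quad\text{almost surely.}$$
Let $y\uparrow\tau_F$. Since the excess risk of $\hat\theta_n$ is at most twice this maximum, (i) follows.

(ii) Take the laws $P_0,P_1,\dots$ from the proof of Theorem 3.1(ii), with $a_q=q^{-\nu}$. Under $P_k$ with $k\ge1$, we have $\xi_i(k)=1$ for all $i$. Adjoin three independent i.i.d. sequences: fair signs $\epsilon_i$, errors $e_i$ uniform on $[-\frac12,\frac12]$, and censoring times $C_i$ uniform on $[5,6]$. With $(f_k)$ an orthonormal basis of $\mathcal E$, set
$$X_i=\epsilon_i\sum_{k\ge1}2^{-k}\xi_i(k)f_k,\qquad T_i=3+\epsilon_i+e_i,\qquad s_k(x)=\operatorname{sign}\langle x,f_k\rangle,\qquad\theta_k=3+s_k.$$
Assumption B1 holds by the Csáki-Fischer theorem, and B2 is clear. Under $P_k$, nothing is censored and $T_i=\theta_k(X_i)+e_i$.

The law $\mu$ of $X_1$ does not depend on $k$, and the $s_k$ are independent fair signs under $\mu$. For an estimator $\tilde\theta$, put $c_k=\int(\tilde\theta-3)s_k\,d\mu$. Since $|\tilde\theta-3|\le1$, we have $\int|\tilde\theta-\theta_k|\,d\mu=1-c_k$, and Bessel's inequality gives $\sum_kc_k^2\le1$.

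Let $N=N_n$, and let $J_k=dP_k/dP_0$ for the variables at times $1,\dots,n$. Then
$$\frac1N\sum_{k\le N}E_kc_k=\frac1NE_0\sum_{k\le N}J_kc_k\le\frac1N\Big(\sum_{k\le N}E_0J_k^2\Big)^{1/2}\le(N\varpi_n)^{-1/2}\to0.$$
By B3, $E\mathcal L(e_1+z)\ge\mathcal L(|z|)$ and $E\mathcal L(e_1)\le\mathcal L(1/2)$. Jensen's inequality now gives, for large $n$,
$$\frac1N\sum_{k\le N}E_k[R(\tilde\theta)-R(\theta_k)]\ge\mathcal L\big(1-(N\varpi_n)^{-1/2}\big)-\mathcal L(1/2).$$
This bound does not depend on $\tilde\theta$, and (ii) follows. □
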